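# Minimax Estimation of the Mixing Proportion in a Two-component Mixture Model with a Log-concave Component

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of a known heavy-tailed density and an unknown log-concave density is identifiable, because only the known component survives far out in the tails. We ask how accurately the mixing proportion can then be estimated. Under regularity conditions on the known density, we find the exact order of the minimax risk in every dimension. It is determined by the volume and the longest central chord of a convex body built from the Tukey depth regions of the known component. For a Student density with $\nu$ degrees of freedom on $\mathbb R^d$ the rate is $\{(\log n)^\nu/n\}^{(d+1)/(\nu+2d+2)}$, which improves with the dimension. We also obtain the rates for $F$, Pareto and log-normal densities. In the Student case we construct honest two-sided confidence intervals whose length adapts optimally to the unknown scale of the log-concave component.

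## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations in $\mathbb R^d$ with density

$$g(x)=(1-p)f_0(x)+pf(x).\tag{1.1}$$

The null density $f_0$ is given. The proportion $p\in[0,1]$ and the density $f$ are not. In multiple testing, $f_0$ is the null density of a test statistic and $p$ is the fraction of false hypotheses. Some restriction on $f$ is needed, since $p=1$ and $f=g$ always fit.

Bordes et al. (2006) took $f$ to be symmetric. Patra and Sen (2016) left $f$ free and estimated the smallest proportion compatible with $g$. They studied convergence at a fixed distribution and gave a finite-sample lower confidence bound. Arias-Castro and Jiang (2021) extended this approach to backgrounds that are only known to satisfy a shape constraint.

Nguyen and Matias (2014) considered a uniform $f_0$. They showed that a parametric risk is attainable when $f$ vanishes on an interval, but not when it vanishes only on a null set. Scott (2015) also obtained rates from a support condition. Jochmans et al. (2017) instead used conditions on the relative tails of two fixed components, in a model with a covariate.

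Zhou and Yao (2019) proposed to assume only that $f$ is log-concave. They observed that this makes (1.1) identifiable when $f_0$ is a Student, $F$, log-normal or Pareto density, and they studied maximum likelihood estimation, without rates. Their identifiability argument rests on the limit $f(x)/f_0(x)\to0$ at infinity. But log-concavity does not say where this limit sets in, and it may set in beyond the range of the data. This raises the question of what the identifiability is worth with $n$ observations. In other words, what is the order of

$$R_n=\inf_{\hat p}\ \sup_{p\in[0,1],\ f\text{ log-concave}}E|\hat p-p|\ ?$$

We answer this question. Theorem 3.1 bounds $R_n$ from above for every $f_0$, and Theorem 3.2 shows that the bound is sharp, including logarithmic factors, for regular $f_0$. For the four families above the answer is as follows.

| Null distribution | Order of $R_n$ |
|---|---|
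| Student $t_\nu$ on $\mathbb R^d$ | $\{(\log n)^\nu/n\}^{(d+1)/(\nu+2d+2)}$ |
| Pareto with index $\nu$ | $\{(\log n)^\nu/n\}^{1/(\nu+2)}$ |
| $F_{k,m}$ with integer $k\ge2$ | $\{(\log n)^{m/2}/n\}^{2/(m+4)}$ |
| Log-normal with shape $\sigma$ | $(\log n)\exp(-\sigma\sqrt{2\log n})$ |

The rates come from a dichotomy. Either $f$ leaves part of the null tail essentially uncovered, and $p$ can be read off there, or $f$ is so spread out that it is nearly flat under the peak of $f_0$, and $p$ can be read off the peak. To our knowledge, the minimax risk in this model has not been determined before for any of these nulls.

Section 2 treats identifiability. Section 3 describes the estimator and states the main theorems, and Section 4 evaluates the rate in examples. Confidence intervals are the subject of Section 5, and Section 6 is a short discussion. The longer proofs are collected in the Appendix (Section 7).

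## 2. Identifiability

Write $|x|$ for the Euclidean norm and $B$ for the closed unit ball. Half-spaces are closed unless we say otherwise. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $p$ or $f$.

For smooth nulls, the dividing line for identifiability is exponential decay.

**Proposition 2.1.** *If $\int e^{t|x|}f_0(x)\,dx=\infty$ for every $t>0$, then $R_n\to0$. In particular $g$ determines $p$, and also $f$ when $p>0$.*

**Remark 2.1.** Zhou and Yao (2019) obtained identifiability for $d=1$ when $\log f_0(x)=O(|x|^k)$ for some $k<1$. Proposition 2.1 has a weaker hypothesis and gives uniform consistency.

**Proposition 2.2.** *Suppose that $f_0$ vanishes outside an open convex set $S$, is $C^2$ on $S$, and satisfies $\|\nabla^jf_0(x)\|\le Ce^{-t|x|}$ there for $j=0,1,2$ and some $t>0$. Then $p$ is not identifiable.*

**Example 2.1.** If $f_0$ is any finite mixture of normal densities, however many modes it has, then $p$ is not identifiable.

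Proposition 2.2 holds because a multiple of $f_0$ can be hidden inside a log-concave function. For a heavy-tailed null this is possible only after truncation, and the next result says how much can then be hidden. For a convex body $W\supseteq B$, let $\|x\|_W=\inf\{t>0:x\in tW\}$ and

$$\ell(W)=\max\{|x|:x\in W\cap(-W)\},\qquad b(W)=\frac1{\ell(W)\operatorname{vol}(W)}.$$

The body $W$ need not be symmetric.

**Proposition 2.3.** *Let $W\supseteq B$ be a convex body, $1\le\lambda\le\infty$ and $\beta>0$. Let $h\ge0$ vanish outside a nonempty open convex set $S$ and be $C^2$ on $S$, with*

$$\|\nabla^jh(x)\|\le(1+|x|)^{-j-\beta}\exp\{-\beta\min(\|x\|_W,\lambda)\},\qquad x\in S,\ j=0,1,2.\tag{2.1}$$

*Then there are a polytope $P\supseteq W$ with at most $2d+2$ facets, a function $0\le\chi\le1$ equal to $1$ on $\lambda P$ (everywhere if $\lambda=\infty$), and a log-concave function $v$ with $\int v=1/2$, such that*

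$$v+\varepsilon\chi h\ \text{ is log-concave for all }\ 0\le\varepsilon\le c\,b(W).$$

*If $S=\mathbb R^d$ and $W=sB$, then also $\int|x|v(x)\,dx\le Cs$ and $\chi=0$ outside $Cs\lambda B$. The constants depend only on $d$ and $\beta$.*

## 3. Minimax Estimation

Put $\theta=1-p$. Let $F_0$, $V$ and $G$ be the measures with densities $f_0$, $pf$ and $g$, so that $G=\theta F_0+V$. Let $G_n$ be the empirical measure. The depth (Tukey, 1975) of a point under the null is

$$D(x)=\inf\{F_0(H):H\text{ a half-space containing }x\}.$$

After a translation we may assume that $\delta_0=D(0)>0$. For $0<\delta\le\delta_0$ the region $K_\delta=\{D\ge\delta\}$ is compact and convex and contains the origin. For $n\ge3$ define

$$W_{n,\delta}=B+\frac{K_\delta}{\log n},\qquad r_n=\inf_{0<\delta\le\delta_0}\Big\{\frac1{\sqrt{n\delta}}+b(W_{n,\delta})\Big\}.\tag{3.1}$$

### 3.1 Algorithm

We estimate $\theta$ by the smallest of several statistics, each of which is an upper bound for $\theta$ up to sampling error. Most are ratios of observed to null mass, as in Storey (2002) and Blanchard et al. (2010). Minimizing such ratios over many half-spaces can cost a logarithmic factor. The following weights avoid that loss.

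**Proposition 3.1.** *For every $z\in K_\delta$ there is a function $0\le\omega_z\le1$ such that $\int\omega_z\,dF_0\le\delta$ and $\int_H\omega_z\,dF_0\ge\delta/(d+1)$ for every half-space $H\ni z$.*

For a finite measure $Q$, let $w_Q(x)=\int e^{-|x-y|}Q(dy)$. Fix $a\ge1$ such that $w_{F_0}(x)\le w_{F_0}(0)/2$ for $|x|\ge a$. Given $\delta$, write $W=W_{n,\delta}$.

**Design step.** Let $x_1,\dots,x_{d+1}$ be the vertices of a simplex of maximal volume in $W$. Choose a unit vector $\xi$ such that $x_{d+2}=\ell(W)\xi$ and $x_{d+3}=-\ell(W)\xi$ lie in $W$. For each $j$ choose $z_j\in K_\delta$ with $|x_j-z_j/\log n|\le1$. This step does not use the data.

**Tail step.** Compute

$$T_j=\inf_{H\ni z_j}\frac{\int_H\omega_{z_j}\,dG_n}{\int_H\omega_{z_j}\,dF_0},\qquad j=1,\dots,d+3.$$

The infimum is over half-spaces, and it is unchanged if they are required to have rational coefficients.

**Peak step.** Compute

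$$T_0=\max_{\pm}\frac{w_{G_n}(0)-w_{G_n}(\pm a\xi)}{w_{F_0}(0)-w_{F_0}(\pm a\xi)}.$$

The estimator $\hat p_\delta$ is $1-\min_{0\le j\le d+3}T_j$, truncated to $[0,1]$.

### 3.2 Theoretical Properties

The upper bound needs no assumption on $f_0$.

**Theorem 3.1.** *For every density $f_0$ there is a constant $C$ such that, for all $n\ge3$, $0<\delta\le\delta_0$, $p\in[0,1]$ and log-concave $f$,*

$$E|\hat p_\delta-p|\le C\Big\{\frac1{\sqrt{n\delta}}+b(W_{n,\delta})\Big\}.$$

*Hence $R_n\le Cr_n$.*

**Theorem 3.2.** *Assume that there are a closed convex cone $\Gamma$ (possibly $\mathbb R^d$), a point $x_0$, a constant $A\ge1$, and a concave increasing function $\psi$ on $[0,\infty)$ with $\psi(r)\ge\log(e+r)$, such that:*

*(a) $f_0$ vanishes outside $S=x_0+\operatorname{interior}(\Gamma)$, and $\int|x|^tf_0(x)\,dx<\infty$ for some $t>0$;*

*(b) $f_0$ is $C^2$ on $S$, and $\|\nabla^jf_0(x)\|\le A(1+|x|)^{-j}e^{-\psi(|x|)/A}$ there for $j=0,1,2$;*

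*(c) $D(x)\ge e^{-A\psi(|x|)}$ for $x\in\Gamma$.*

*Then $cr_n\le R_n\le Cr_n$ for all large $n$.*

**Remark 3.1.** Conditions (b) and (c) fix the logarithm of the tail only up to a constant factor. The single choice $\psi(r)=\log(e+r)$ therefore covers polynomial tails with different indices in different directions. The density may jump at the boundary of $S$.

**Remark 3.2.** If $d=1$ and $S=(x_0,\infty)$, then on $(x_0,x_0+1)$ the bound in (b) may be relaxed to $|f_0^{(j)}(x)|\le A(x-x_0)^{-3j/4}$. This is proved with the theorem.

## 4. Rates for Specific Null Distributions

The first term in (3.1) decreases in $\delta$ and the second is nondecreasing. So $r_n$ has their common order at any $\delta$ where they are comparable. In particular, if $b(W_{n,\delta})\asymp(\log n)^q\delta^\kappa$ whenever $\delta$ is polynomially small in $n$, then

$$r_n\asymp\big\{(\log n)^q\,n^{-\kappa}\big\}^{1/(1+2\kappa)}.\tag{4.1}$$

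When $d=1$, the region $K_\delta=[-L_-,L_+]$ lies between the lower and upper $\delta$-quantiles, and

$$b(W_{n,\delta})\asymp\Big(1+\frac{L_-}{\log n}\Big)^{-1}\Big(1+\frac{L_+}{\log n}\Big)^{-1}.\tag{4.2}$$

**Example 4.1.** If $f_0(x)\propto(1+|x|^2/\nu)^{-(\nu+d)/2}$ with $\nu>0$, then

$$R_n\asymp\bar r_n:=\{(\log n)^\nu/n\}^{(d+1)/(\nu+2d+2)}.$$

*Proof.* Here $D(x)\asymp(1+|x|)^{-\nu}$ and $\|\nabla^jf_0(x)\|\le C(1+|x|)^{-j-\nu-d}$, so Theorem 3.2 applies with $\psi(r)=\log(e+r)$. For small $\delta$, $K_\delta$ is a ball with radius of order $\delta^{-1/\nu}$. Use (4.1) with $q=d+1$ and $\kappa=(d+1)/\nu$. ∎

**Remark 4.1.** Since $p=\int pf$, the $L^1$ minimax risk for the component $pf$ is at least $R_n$. For $d=1$ and every $\nu\ge1$, this is slower than the rate $n^{-2/5}$ for a directly observed log-concave density (Kim and Samworth, 2016).

**Example 4.2.** The Pareto, $F$ and log-normal nulls have the rates listed in Section 1.

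*Proof.* Move the median to the origin and take $\Gamma=[0,\infty)$, so that $L_-$ is bounded. In the Pareto and $F$ cases, Theorem 3.2 applies with $\psi(r)=\log(e+r)$, using Remark 3.2 for $k=3,5$. We have $L_+\asymp\delta^{-1/\nu}$, where $\nu=m/2$ for $F_{k,m}$. By (4.2), formula (4.1) holds with $q=1$ and $\kappa=1/\nu$.

In the log-normal case take $\psi(r)=\log^2(e+r)$. Now $L_+\asymp\exp\{\sigma\sqrt{2\log(1/\delta)}\}$ for small $\delta$. By (4.2), $b(W_{n,\delta})\ge c(\log n)e^{-\sigma\sqrt{2\log n}}$ for $\delta\ge1/n$, while the first term in (3.1) exceeds $1$ for $\delta<1/n$. The choice $\delta=n^{-1}e^{2\sigma\sqrt{2\log n}}$ attains this order. ∎

**Example 4.3.** Let the null have independent Student coordinates with $\nu_1,\dots,\nu_d>1$ degrees of freedom. Then $R_n$ has the order (4.1) with $q=d+1$ and $\kappa=\sum_i\nu_i^{-1}+\max_i\nu_i^{-1}$.

*Proof.* By symmetry and independence, the depth of a point on a coordinate axis is at least half the corresponding marginal tail probability. So for small $\delta$, $K_\delta$ lies between a cross-polytope and a box, both with half-axes of order $\delta^{-1/\nu_i}$. This gives the order of $b(W_{n,\delta})$, and also (c) with $\psi(r)=\log(e+r)$. Condition (b) follows from $\|\nabla^jf_0\|\le Cf_0\le C(1+|x|)^{-1-\min_i\nu_i}$. ∎

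**Example 4.4.** If $f_0(x)\propto\exp\{-(1+|x|^2)^{\tau/2}\}$ with $0<\tau<1$, then $R_n\asymp(\log n)^{-(d+1)(1-\tau)/\tau}$.

*Proof.* Take $\psi(r)=(e+r)^\tau/\tau$. For small $\delta$, $K_\delta$ is a ball with radius of order $\{\log(1/\delta)\}^{1/\tau}$. Hence $b(W_{n,\delta})$ is at least of the stated order for all $\delta\ge1/n$, and $\delta=n^{-1/2}$ attains it. ∎

The last exponent vanishes as $\tau\to1$, where identifiability fails by Proposition 2.2.

## 5. Confidence Intervals

The worst case can be very slow. The prostate data analysed by Zhou and Yao (2019) lead to $t$ statistics with $100$ degrees of freedom, for which the exponent in Example 4.1 is $1/52$. However, the least favourable components are very diffuse. We now show that the data can certify when $f$ is not of this kind.

Let $f_0$ be the Student density of Example 4.1. Fix $0<\alpha\le1/4$ and $0<p_0\le1/2$. For $s\ge1$ define

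$$\mathcal M_s=\Big\{(p,f):p\ge p_0,\ f\text{ log-concave},\ \int|x|f(x)\,dx\le s\Big\},\qquad \bar r_n(s)=\min\Big\{\bar r_n,\ \frac{(s\log n)^{\nu/2}}{\sqrt n}\Big\}.$$

**Theorem 5.1.** *The following hold for all large $n$, uniformly in $s$.*

*(i) There is an interval $I_n$, not depending on $s$ or $p_0$, that covers $p$ with probability at least $1-\alpha$ for every $p\in[0,1]$ and every log-concave $f$. Its length never exceeds $C\bar r_n$. On $\mathcal M_s$, for every $s\ge1$, its expected length and the mean absolute error of its centre are at most $C\bar r_n(s)$.*

*(ii) There is a constant $s_0$ such that, for $s\ge s_0$, every estimator has maximal risk at least $c\bar r_n(s)$ on $\mathcal M_s$. The same bound holds for the maximal expected length of every interval with coverage $1-\alpha$ on $\mathcal M_s$.*

Thus honesty over the whole model costs only a constant factor. For a fixed $s\ge s_0$ the optimal rate is $(\log n)^{\nu/2}/\sqrt n$, so even then the parametric rate is out of reach.

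## 6. Discussion

Log-concavity supplies two kinds of information about $p$. One comes from the tails of the null and the other from its peak, and formula (3.1) is the exact balance between them. It also explains why the Student rate improves with the dimension. A component that covers the null tails in every direction must spread its mass over a larger volume, so it can hide less of the peak.

We have not tracked constants, and they depend on $d$. The lower bound does not cover nulls with poles or cusps, such as $F_{1,m}$. Theorem 3.1 still applies to them, but a singularity may carry extra information about $p$. The effect of unknown parameters in $f_0$ is also left open.

## 7. Appendix

### 7.1 Auxiliary Results

We use four standard facts.

**(F1)** If $\Delta$ is a simplex of maximal volume in a convex body $K$, then $K$ lies in a translate of $-d\Delta$. Indeed, maximality forces every barycentric coordinate to be at most $1$ on $K$.

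**(F2)** A convolution of integrable log-concave functions is log-concave (Prékopa, 1973).

**(F3)** If $F$ is a log-concave probability measure and $F(RB)\ge3/4$, then $F(|x|>tR)\le3^{-(t+1)/2}$ for $t\ge1$ (Borell, 1974).

**(F4)** For a countable VC-subgraph class with envelope $\mathcal E$, the expected supremum of the differences between sample and population means is at most $C\|\mathcal E\|_{L^2}/\sqrt n$. Here $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**Lemma 7.1.** *An open half-space $U$ disjoint from $K_\delta$ has $F_0(U)\le(d+1)\delta$.*

*Proof.* Each point of $U$ lies in an open half-space of null mass less than $\delta$. A compact convex set $U'\subset U$ is covered by finitely many of these, say $U_1,\dots,U_N$. The convex sets $U'\setminus U_i$ have empty intersection, so by Helly's theorem at most $d+1$ of the $U_i$ cover $U'$. Let $U'$ increase to $U$. ∎

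The next lemma is Le Cam's two-point argument (see Tsybakov, 2009, Chapter 2).

**Lemma 7.2.** *Suppose that $v$ and $u=v+\varepsilon\chi f_0$ are log-concave, where $\int v=1/2$, $0\le\chi\le1$ and $0<\varepsilon\le1/2$. Suppose that $\pi=F_0(\chi<1)$ satisfies $\pi\le1/2$ and $n\varepsilon^2\pi\le1/16$. Consider the two mixtures with $pf=v$ and $pf=u$. Every estimator of $p$ has risk at least $\varepsilon/8$ at one of them. Every interval with coverage $3/4$ at both has expected length at least $\varepsilon/8$ at the first.*

*Proof.* Let $\bar\chi=\int\chi\,dF_0\ge1/2$. The mixtures are $g_1=f_0/2+v$ and $g_2=(1/2-\varepsilon\bar\chi)f_0+u$. Their proportions differ by $\varepsilon\bar\chi\ge\varepsilon/2$. Since $g_2-g_1=\varepsilon(\chi-\bar\chi)f_0$,

$$\mathrm{KL}(g_2,g_1)\le\int\frac{(g_2-g_1)^2}{g_1}\le2\varepsilon^2\operatorname{Var}_{F_0}(\chi)\le2\varepsilon^2\pi .$$

By Pinsker's inequality, the laws of the two samples are within $1/4$ in total variation. So the two risks add up to at least $(3/4)(\varepsilon/2)$. Under $g_1$ the interval contains both proportions with probability at least $1/4$. ∎

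### 7.2 Proofs of the Main Results

**Proof of Proposition 3.1.** We use the familiar greedy extraction of disjoint simplices around a deep point.

Fix a realization of an i.i.d. sequence from $F_0$ whose empirical measures $\mathbb F_N$ converge to $F_0$ both weakly and uniformly over half-spaces. Every half-space containing $z$ then contains at least $N\delta_N$ of the first $N$ points, where $\delta_N\le\delta$ and $\delta_N\to\delta$.

As long as fewer than $N\delta_N$ of these points have been removed, $z$ lies in the convex hull of the rest. By Carathéodory's theorem, we can therefore remove $\lfloor N\delta_N/(d+1)\rfloor$ disjoint groups of at most $d+1$ points, each with $z$ in its convex hull. A half-space containing $z$ meets every group.

Let $\mu_N$ put mass $1/N$ at each removed point. Since $\mu_N\le\mathbb F_N$, a subsequence converges weakly to a measure $\mu\le F_0$ of total mass at most $\delta$. Half-spaces are closed, so the portmanteau theorem gives $\mu(H)\ge\delta/(d+1)$ for $H\ni z$. Take $\omega_z=d\mu/dF_0$. ∎

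**Proof of Theorem 3.1.** We may assume $n\delta\ge1$. Write $\lambda=\log n$, $\ell=\ell(W)$ and $\omega_j=\omega_{z_j}$. For any index $k$,

$$|\hat p_\delta-p|\le\sum_{j=0}^{d+3}(\theta-T_j)_++(T_k-\theta)_+.\tag{7.1}$$

*Step 1: no statistic is much too small.* Introduce latent component labels, and let $G_n^0\le G_n$ be the part of the empirical measure carried by null observations. Its mean is $\theta F_0$. The functions $\omega_j1_H1_{\{\text{null}\}}$, with $H$ rational, form a VC-subgraph class whose envelope has second moment at most $\delta$. By (F4) and Proposition 3.1, for $j\ge1$,

$$E(\theta-T_j)_+\le\frac{d+1}\delta\,E\sup_H\Big|\int_H\omega_j\,d(G_n^0-\theta F_0)\Big|\le\frac C{\sqrt{n\delta}}.$$

The population version of $T_0$ is

$$t_0=\theta+\max_\pm\frac{w_V(0)-w_V(\pm a\xi)}{w_{F_0}(0)-w_{F_0}(\pm a\xi)}.$$

The denominators are at least $w_{F_0}(0)/2$, so $E|T_0-t_0|\le C/\sqrt n$. By (F2), $w_V(0)\ge\min_\pm w_V(\pm a\xi)$, and hence $t_0\ge\theta$. The sum in (7.1) therefore has mean at most $C/\sqrt{n\delta}$.

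*Step 2: some tail is uncovered.* Suppose that $V(H)\le1/n$ for some $k\ge1$ and some half-space $H\ni z_k$. Then $T_k$ is at most the ratio for this fixed $H$. That ratio has mean between $\theta$ and $\theta+(d+1)/(n\delta)$. Its variance is at most

$$\frac{(d+1)^2}{n\delta^2}\int_H\omega_k\,dG\le\frac{(d+1)^2}{n\delta^2}\Big(\delta+\frac1n\Big)\le\frac C{n\delta}.$$

Thus $E(T_k-\theta)_+\le C/\sqrt{n\delta}$, which proves the theorem in this case.

*Step 3: all tails are covered.* Now suppose that $V(H)>1/n$ for every half-space containing any of the $z_j$. It suffices to show $t_0-\theta\le Cb(W)$ and to take $k=0$ in (7.1).

The function $\phi=\log w_V$ is concave and $1$-Lipschitz. We first convert depth into a lower bound on $\phi$. Comparisons of this kind are well known for log-concave densities; see Fresen (2013).

The density $h=w_V/\int w_V$ is that of $Y+Y'$, where $Y\sim f$ and $Y'$ is independent and symmetric. So $\int_Hh\ge1/(2n)$ whenever $z_j\in H$. By concavity of $\phi$, there is a half-space $H\ni z_j$ on which $h\le h(z_j)$. Using $\sqrt{h(x)h(0)}\le h(x/2)$, we get

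$$\frac1{2n}\le\int_Hh\le\sqrt{h(z_j)}\int\sqrt h\le2^d\sqrt{h(z_j)/h(0)}.$$

Hence $\phi(z_j)\ge\phi(0)-C\lambda$. Concavity gives $\phi(z_j/\lambda)\ge\phi(0)-C$, and the Lipschitz property then gives

$$\phi(x_j)\ge\phi(0)-C,\qquad j=1,\dots,d+3.\tag{7.2}$$

It follows that $w_V\ge cw_V(0)$ on the simplex with vertices $x_1,\dots,x_{d+1}$. By (F1) this simplex has volume at least $d^{-d}\operatorname{vol}(W)$. As $\int w_V\le C$, we obtain $w_V(0)\le C/\operatorname{vol}(W)$.

If $\ell\ge a$, then (7.2) at the points $\pm\ell\xi$ and concavity give $\phi(\pm a\xi)\ge\phi(0)-Ca/\ell$. Therefore

$$w_V(0)-w_V(\pm a\xi)\le Cw_V(0)/\ell.$$

This inequality is trivial if $\ell<a$. In both cases $t_0-\theta\le Cb(W)$. ∎

**Proof of Proposition 2.1.** Take $\delta=n^{-1/2}$. Suppose that $K_\delta\subseteq(M\log n)B$ for some $M$ and all large $n$. Lemma 7.1 then gives $F_0(|x_i|>M\log n)\le2(d+1)n^{-1/2}$ for each coordinate $x_i$, so $F_0$ has an exponential moment. This contradicts the hypothesis.

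Hence the diameter of $W_{n,\delta}$ tends to infinity along a subsequence. So does its volume, because it is convex and contains $B$. By Theorem 3.1, $R_n\to0$ along this subsequence. Finally, $R_n$ is nonincreasing. ∎

**Proof of Proposition 2.3.** Write $\ell=\ell(W)\ge1$ and $m(x)=\min(\|x\|_W,\lambda)$. We construct a potential that grows like $\|x\|_W$ or more slowly, and has curvature of order $1/\ell$ near the origin.

*Step 1: the polytope.* By (F1), $W$ lies in a simplex $\{x:y_i\cdot x\le1,\ i\le d+1\}$ of volume at most $d^d\operatorname{vol}(W)$.

The polar body $W^\circ=\{y:y\cdot x\le1\text{ for all }x\in W\}$ is contained in $B$. Its width in a unit direction $\xi$ is $\|\xi\|_W+\|-\xi\|_W\ge1/\ell$. Let $y_{d+2},\dots,y_{2d+2}$ be the vertices of a simplex of maximal volume in $W^\circ$. By (F1), all heights of this simplex are at least $1/(d\ell)$. It therefore contains the ball of radius $\rho=1/\{d(d+1)\ell\}$ about its centroid $\bar y$.

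Put $P=\{x:y_i\cdot x\le1,\ i\le2d+2\}$. Then $P\supseteq W$, $\operatorname{vol}(P)\le d^d\operatorname{vol}(W)$, and

$$\bar y\cdot x+\rho|x|\le\max_iy_i\cdot x=\|x\|_P\le\|x\|_W.\tag{7.3}$$

*Step 2: the potential.* Define

$$\sigma(x)=\log\Big\{1+\exp\Big(\bar y\cdot x+\rho\sqrt{1+|x|^2}\Big)\Big\},\qquad \Psi(x)=1+\log\sum_ie^{y_i\cdot x}+\sum_{k\ge0}2^{-k\beta}\sigma(2^{-k}x).$$

The function $\sigma$ is convex with bounded first and second derivatives, and $0\le\sigma\le2+\|x\|_P$ by (7.3). On $B$ the argument of the exponential in $\sigma$ is at least $-1$, so $\nabla^2\sigma\succeq c\ell^{-1}I$ there. Thus $\Psi$ is convex and $C^2$, and for some $M=M(d,\beta)$,

$$1+\|x\|_P\le\Psi(x)\le M(1+\|x\|_P),\qquad\nabla^2\Psi(x)\succeq\frac c\ell(1+|x|)^{-2-\beta}I.\tag{7.4}$$

For the last bound, keep only the term with $1+|x|\le2^k<2(1+|x|)$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2M]$ and $0$ on $[3M,\infty)$. Put $\chi=\zeta(\Psi/\lambda)$. Then $\chi=1$ on $\lambda P$, and $\chi=0$ outside $\Omega=\{\Psi\le3M\lambda\}$.

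Let $\gamma=\beta/(18M)$, $J(t)=\gamma(2t+1/t)$ and $\Phi=J(\Psi)$. On $\Omega$ we have

$$\Psi\le3M(1+m),\qquad\Phi\le\beta(1+m)/2.\tag{7.5}$$

Let $\partial$ denote differentiation in an arbitrary unit direction. For $t\ge1$ we have $\gamma\le J'(t)\le2\gamma$ and $J''(t)=2\gamma t^{-3}$. Hence

$$\partial^2\Phi\ge\gamma\{\partial^2\Psi+\Psi^{-3}(\partial\Psi)^2\}\ge0.\tag{7.6}$$

Set $v=Z^{-1}e^{-\Phi}1_S$, where

$$Z=2\int_Se^{-\Phi}\le2\int e^{-\gamma\|x\|_P}dx=2\,d!\,\gamma^{-d}\operatorname{vol}(P)\le C\operatorname{vol}(W).$$

Then $v$ is log-concave and $\int v=1/2$.

*Step 3: log-concavity of the sum.* We compare second derivatives, as Boedihardjo and Xie (2026) do for two Gaussian functions on a cube.

On $S$ we have $v+\varepsilon\chi h=v(1+q)$, where $q=\varepsilon ZhN(\Psi)\ge0$ and $N(t)=\zeta(t/\lambda)e^{J(t)}$. For $t\ge1$, the function $N$ and its first two derivatives are bounded in absolute value by $Ce^{J(t)}$. Outside $\Omega$ we have $\partial^2q=0$. On $S\cap\Omega$, (2.1) and (7.5) give

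$$\begin{aligned}\partial^2q&=\varepsilon Z\{N\,\partial^2h+2N'\,\partial h\,\partial\Psi+N''h(\partial\Psi)^2+N'h\,\partial^2\Psi\}\\&\le C\varepsilon Z(1+|x|)^{-\beta}e^{-\beta m/2}\{(1+|x|)^{-2}+(\partial\Psi)^2+\partial^2\Psi\}.\end{aligned}$$

By (7.4), $(1+|x|)^{-2-\beta}\le C\ell\,\partial^2\Psi$. By (7.5), $e^{-\beta m/2}\le C\Psi^{-3}$. Together with (7.6) this yields

$$\partial^2q\le C\varepsilon Z\ell\,\partial^2\Phi\le\frac{C\varepsilon}{b(W)}\,\partial^2\Phi.$$

So for $\varepsilon\le cb(W)$ we have $\partial^2\log(1+q)\le\partial^2q/(1+q)\le\partial^2\Phi$ throughout $S$. Thus $-\Phi+\log(1+q)$ is concave on $S$, as required.

Finally let $S=\mathbb R^d$ and $W=sB$. A convex set that contains $sB$ and has volume at most $Cs^d$ lies in $CsB$. Hence both $\Psi$ and $\Phi$ lie between $c|x|/s$ and $C(1+|x|/s)$. This gives the last two claims. ∎

**Proof of Proposition 2.2.** Apply Proposition 2.3 with $W=B$, $\lambda=\infty$, $\beta=t/2$ and $h=cf_0$. For small $\varepsilon>0$, both $v$ and $v+\varepsilon f_0$ are log-concave, and

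$$\tfrac12f_0+v=(\tfrac12-\varepsilon)f_0+(v+\varepsilon f_0).\qquad∎$$

**Proof of Theorem 3.2.** Only the lower bound remains. Write $\lambda=\log n$.

*Step 1: the choice of $\delta$.* By (a) and Markov's inequality, $K_\delta\subseteq C\delta^{-1/t}B$. Hence $b(W_{n,\delta})\ge c\delta^\kappa$ with $\kappa=(d+1)/t$, and so $cn^{-\kappa/(1+2\kappa)}\le r_n\le C$.

Fix $\delta=4/(nr_n^2)$ and $W=W_{n,\delta}$. For some $c_1>0$ and all large $n$, we have $\delta\le n^{-c_1}\le\delta_0$. Since $(n\delta)^{-1/2}=r_n/2$, the definition of $r_n$ forces $b(W)\ge r_n/2$.

*Step 2: verification of (2.1).* We claim that

$$\min(\|x\|_W,\lambda)\le C_1\psi(|x|),\qquad x\in S.\tag{7.7}$$

For large $n$, choose $L\ge1$ with $A\psi(L)=c_1\lambda$. The claim is immediate when $|x|\ge L$.

By (c), $\Gamma\cap LB\subseteq K_\delta$. So $\|y\|_W\le\lambda|y|/L$ for every $y\in\Gamma$. For $x\in S$ with $|x|\le L$, it follows that

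$$\|x\|_W\le|x_0|+\frac{\lambda|x-x_0|}L\le|x_0|+C\,\frac{\psi(L)}L(|x|+|x_0|)\le C\psi(|x|).$$

Here we used that $\psi\ge1$ and that $\psi(r)/r$ is nonincreasing. This proves (7.7).

We also have $\log(1+|x|)\le\psi(|x|)$. By (b), the function $h=f_0/A$ therefore satisfies (2.1) with $\beta=1/\{A(1+C_1)\}$, which does not depend on $n$.

*Step 3: two points.* By Proposition 2.3, $v$ and $v+\varepsilon\chi f_0$ are log-concave for $\varepsilon=\eta r_n$, if $\eta$ is a small constant. Moreover $\chi=1$ on $\lambda P\supseteq K_\delta$. The complement of $\lambda P$ is a union of at most $2d+2$ open half-spaces, so Lemma 7.1 gives

$$\pi=F_0(\chi<1)\le2(d+1)^2\delta.$$

Thus $\pi\to0$ and $n\varepsilon^2\pi\le8(d+1)^2\eta^2$. For small $\eta$, Lemma 7.2 gives $R_n\ge\eta r_n/8$.

*Step 4: Remark 3.2.* In the proof of Proposition 2.3, work on $S$ and add to $\Psi$ the function

$$x\mapsto\int_x^\infty(y-x)(y-x_0)^{-3/2}e^{-(y-x_0)}\,dy.$$

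It is nonnegative, bounded, convex and $C^2$ on $S$, so (7.4) persists with a larger $M$. On $(x_0,x_0+1)$ the new $\Psi$ is bounded and $\Psi''\ge c(x-x_0)^{-3/2}$. The relaxed derivative bounds therefore give

$$q''\le C\varepsilon Z\{(x-x_0)^{-3/2}+(\Psi')^2+\Psi''\}\le C\varepsilon Z\,\Phi''$$

on that interval. The rest of the argument is unchanged. ∎

**Proof of Theorem 5.1.** Write $\lambda=\log n$ and $t=1/\lambda$.

*(i)* Split the sample into two halves, with empirical measures $G'$ and $G''$. Divide the first half into about $\sqrt n$ blocks of equal size. Apply the rate-optimal estimator of Theorem 3.1 to each block, and let $\tilde p$ be the median of the results.

By Example 4.1 and Markov's inequality, each block estimate errs by more than $t/2$ with probability at most $1/4$. Put $\tilde V(R)=G'(RB)-(1-\tilde p)F_0(RB)$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, the event

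$$\mathcal A=\Big\{|\tilde p-p|\le t/2,\ \ \sup_R|\tilde V(R)-V(RB)|\le t\Big\}$$

has probability at least $1-1/n$, uniformly over the model.

Let $\hat R$ be the least positive integer with $\tilde V(\hat R)\ge3\tilde p/4+2t$. Put $U=\{|x|>2\hat R\lambda\}$ and $e_n=\{nF_0(U)\}^{-1/2}$. If there is no such integer, put $e_n=\infty$. On $\mathcal A$, whenever $\hat R$ exists, we have $V(\hat RB)>3p/4$. Then (F3) gives $V(U)\le1/n$.

If $e_n\le\bar r_n$, let $\check p$ be $1-G''(U)/F_0(U)$, truncated to $[0,1]$. Given the first half, on $\mathcal A$, the untruncated statistic has bias at most $e_n^2$ and variance at most $Ce_n^2$. If $e_n>\bar r_n$, let $\check p$ be the rate-optimal estimator computed from the second half. In both cases,

$$E\big(|\check p-p|\ \big|\ \text{first half}\big)\le C_2\min(e_n,\bar r_n)\quad\text{on }\mathcal A.$$

Let $I_n$ have centre $\check p$ and half-length $(2C_2/\alpha)\min(e_n,\bar r_n)$. By Markov's inequality its coverage is at least $1-\alpha/2-1/n\ge1-\alpha$.

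On $\mathcal M_s$ we have $V(8sB)\ge7p/8$. Once $32t\le p_0$, it follows that $\hat R\le\lceil8s\rceil$ on $\mathcal A$, and hence $e_n\le C(s\lambda)^{\nu/2}/\sqrt n$. The complement of $\mathcal A$ contributes at most $C/n$ to the expected length and to the risk.

*(ii)* Put $s_n=\bar r_n^{-1/(d+1)}$ and $s'=\min(s/s_0,s_n)\ge1$. The definition of $\bar r_n$ gives $(s_n\lambda)^{\nu/2}n^{-1/2}=\bar r_n$. Therefore

$$\bar r_n(s')=(s'\lambda)^{\nu/2}n^{-1/2}\ge s_0^{-\nu/2}\,\bar r_n(s).$$

Choose $0<\beta\le\nu$ such that $s_n\ge n^\beta$ for large $n$. Considering $|x|\le s'$ and $|x|>s'$ separately, we find

$$\frac{s'}{s_n(1+|x|)}\le e^\beta\exp\{-\beta\min(|x|/s',\lambda)\}.$$

Since $\|\nabla^jf_0(x)\|\le C(1+|x|)^{-j-\beta-1}$, the function $h=c(s'/s_n)f_0$ satisfies (2.1) with $W=s'B$. Moreover $(s'/s_n)\,b(s'B)\ge cs_n^{-d-1}=c\bar r_n$. By Proposition 2.3, $v$ and $u=v+\varepsilon\chi f_0$ are log-concave for $\varepsilon=\eta\bar r_n(s')$, if $\eta$ is a small constant.

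The same proposition gives

$$\int|x|v\le\int|x|u\le Cs'+C\varepsilon s'\lambda\le Cs',$$

with $C$ independent of $s_0$. Both mixtures have $p\ge1/2$, so both belong to $\mathcal M_s$ when $s_0$ is a large enough constant. Finally,

$$\pi=F_0(\chi<1)\le F_0(|x|>s'\lambda)\le C(s'\lambda)^{-\nu}.$$

Thus $\pi\to0$ and $n\varepsilon^2\pi\le C\eta^2$. For small $\eta$, Lemma 7.2 gives both lower bounds. ∎
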